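\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm,dsfont}

\newcommand{\Ftail}{\overline{F}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfC}{\bm{C}}
\newcommand{\bfmu}{\bm{\mu}}
\newcommand{\bfSigma}{\bm{\Sigma}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\EllDist}{\mathcal{ELL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\begin{document}

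\title{A short proof of efficiency for dependent rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{the case of elliptical extremes}
\institute{}
\maketitle

\begin{abstract}
We give an elementary proof of the efficiency theorem of Andersen, Laub and Rojas-Nandayapa for maxima of type I elliptical vectors. Exact tail asymptotics are replaced by two geometric inequalities and repeated integration of the hypothesis. The original statement has a side condition which makes it vacuous for unbounded vectors. We prove logarithmic efficiency with no side condition, and bounded relative error in a corrected form. Two examples show that the corrections cannot be omitted.
\end{abstract}

\section{Introduction}

Let $\bfX=(X_1,\dots,X_d)$, $d\ge2$, be a random vector with maximum $M$, and put $A_i=\{X_i>\gamma\}$. The quantity to be estimated is
\[ \alpha=\alpha(\gamma)=\Prob(M>\gamma) \]
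for large $\gamma$. With $E=\sum_i\Ind\{A_i\}$ the number of exceedances, Andersen, Laub and Rojas-Nandayapa \cite{ALR} proposed averaging independent copies of
\[ \hat\alpha_1=\sum_i\Prob(A_i)-(E-1)_+\,, \]
which is unbiased because $E-(E-1)_+=\Ind\{E\ge1\}$.

Their main theorem \cite[Theorem 2]{ALR} treats elliptical vectors whose radial distribution $F$ is in the Gumbel max-domain of attraction (MDA), with scaling function $w$. It is phrased in terms of the ratio
\begin{equation}\label{Q}
 Q_\epsilon(\gamma):=\frac{w(v)\,\Ftail(v)}{w(u)\,\Ftail(u)^{2-\epsilon}}\,,
\end{equation}
where $u$ and $v$ are the standardised distances from the centre of the distribution to the events $A_1$ and $\{E\ge2\}$. Under a side condition, the theorem asserts that $\hat\alpha_1$ has logarithmic efficiency if $Q_\epsilon$ stays bounded for every $\epsilon>0$, and bounded relative error if $Q_0$ stays bounded. The proof there rests on the exact marginal asymptotics of Berman \cite{Berman} and on the exact bivariate asymptotics of Hashorva \cite{H07}, which are adapted to three regimes in an appendix.

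We use neither result. We bound $\Prob(A_1)$ below by keeping one spherical cap, and $\Prob(A_i,A_j)$ above by a moment of the excess of the radius over $v$. That moment is never evaluated: integrating the hypothesis in $\gamma$ bounds it directly. From extreme value theory we take only the classical univariate representation of the Gumbel MDA \cite{BdH}.

The statement in \cite{ALR} needs some care. Its side condition, $\kappa>\sigma_1$ in the notation below, contradicts its hypothesis on $Q_\epsilon$ whenever the radius is unbounded. We prove the printed statement in Corollary~\ref{cor:printed}, but the substance lies in Theorem~\ref{thm:main}, which establishes the following.
\begin{itemize}
\item The criterion for logarithmic efficiency holds in every dimension, with no side condition.
\item The criterion for bounded relative error holds if the dominant pairs satisfy the Savage condition and $F$ is the radial distribution of the bivariate margins. The asymptotic formulas quoted in \cite{ALR} are the ones for this $F$.
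\item If $F$ is the $d$-dimensional radial distribution, the latter criterion holds once $Q_0$ is multiplied by $(uw(u))^{d/2-1}$.
\end{itemize}
The claim about bounded relative error is false without the Savage condition, and false without this factor.

Several ingredients are familiar. Polar coordinates are the usual tool for elliptical tails \cite{AFGS,Berman,Htail}, and the role of the nearest point goes back to Savage \cite{Savage}, see also \cite{H07}. Our two tail bounds are crude one-sided counterparts of the results of Berman and Hashorva. For identical marginals, the logarithmic comparison of joint and marginal tails appears in Hashorva \cite[Theorem 2.1]{Hres} and Engelke et al.\ \cite[Proposition 2]{EOW}. We have not seen the integration step used for this problem before.

Section~\ref{scn:setup} recalls the notions of efficiency and sets up the geometry. The theorem is proved in Section~\ref{scn:efficiency}, and Section~\ref{scn:discussion} compares it with the original statement. The Appendix disposes of bounded radii.

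\section{The estimator and the elliptical model}\label{scn:setup}

We first reduce efficiency to a comparison of pairs with marginals, then describe each pair by a wedge in the plane. The argument $\gamma$ is mostly suppressed.\footnote{We write $f\lesssim g$ for $f=\Oh(g)$ as the argument tends to infinity, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the distribution of $\bfX$.}

\subsection{Efficiency criteria}

\begin{Definition}
Suppose that $\alpha(\gamma)\to0$. The estimator $\hat\alpha_1$ has \emph{logarithmic efficiency} (LE) if $\Var\hat\alpha_1=\oh(\alpha^{2-\epsilon})$ for every $\epsilon>0$, and \emph{bounded relative error} (BRE) if $\Var\hat\alpha_1\lesssim\alpha^2$.
\end{Definition}

The next bounds are essentially those of \cite[Sections 4.1--4.2]{ALR}. The lower one is needed only for our counterexamples.

\begin{Proposition}\label{prop:var}
For arbitrary events $A_1,\dots,A_d$,
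\[ (1-\alpha)\max_{i<j}\Prob(A_i,A_j)\le\Var\hat\alpha_1\le2\sum_{i<j}\Prob(A_i,A_j)\,. \]
\end{Proposition}
\begin{proof}
Let $Y=(E-1)_+$, so that $\Var\hat\alpha_1=\Var Y$. For the upper bound, $Y^2\le E(E-1)=2\sum_{i<j}\Ind\{A_iA_j\}$. For the lower bound, an independent copy $Y'$ gives $\Var Y=\frac12\Exp(Y-Y')^2\ge\Prob(Y=0)\Prob(Y\ge1)$. \qed
\end{proof}

Since $\alpha\asymp\max_k\Prob(A_k)$, this also contains the general efficiency criterion \cite[Proposition 4]{ALR}.

\subsection{Elliptical distributions and their pairs}\label{scn:pairs}

We write $\bfX\sim\EllDist(\bfmu,\bfSigma,F)$ if $\bfX$ is distributed as $\bfmu+R\bfC U$. Here $R\sim F$ is positive, $U$ is independent of $R$ and uniform on the unit sphere of $\RL^d$, and $\bfSigma=\bfC\bfC^\top$ is positive definite. Put $\sigma_i^2=\bfSigma_{ii}$, label the components so that $\sigma_1\ge\dots\ge\sigma_d$, and for $i<j$ let
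\[ \rho_{ij}:=\frac{\bfSigma_{ij}}{\sigma_i\sigma_j}\in(-1,1)\,,\qquad a_{ij}:=\frac{\sigma_j}{\sigma_i}\le1\,. \]
By rotation invariance, each pair has the representation
\begin{equation}\label{pair}
 \Big(\frac{X_i-\mu_i}{\sigma_i},\frac{X_j-\mu_j}{\sigma_j}\Big)\stackrel{\mathcal D}{=}\big(\ip{n_i}{Z},\ip{n_j}{Z}\big)\,,\qquad Z=R\,(U_1,U_2)\,,
\end{equation}
where $n_i,n_j\in\RL^2$ are unit vectors, chosen for that pair, with $\ip{n_i}{n_j}=\rho_{ij}$.

We use only \eqref{pair}, and in it we allow $U$ to be uniform on the unit sphere of $\RL^m$ for any fixed $m\ge2$. This covers both meanings of ``radial distribution''. The definition above corresponds to $m=d$. If $F$ instead denotes the radial distribution of the bivariate margins, then $m=2$, whatever $d$ is.

Let $u_i:=(\gamma-\mu_i)/\sigma_i$. The event $A_iA_j$ says that $Z$ lies in the interior of the wedge
\[ K_{ij}:=\{z\in\RL^2:\ip{n_i}{z}\ge u_i,\ \ip{n_j}{z}\ge u_j\}\,. \]
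Let $v_{ij}$ be the distance from the origin to $K_{ij}$, and take $\gamma$ large. If $u_i\le\rho_{ij}u_j$, the nearest point is $u_jn_j$. Otherwise it is the vertex
\begin{equation}\label{vertex}
 p=\lambda_in_i+\lambda_jn_j\,,\qquad \lambda_i=\frac{u_i-\rho_{ij}u_j}{1-\rho_{ij}^2}\,,\quad\lambda_j=\frac{u_j-\rho_{ij}u_i}{1-\rho_{ij}^2}\,.
\end{equation}
Indeed, both coefficients are then positive (note that $u_i/u_j\to a_{ij}\le1$), so $\ip{p}{z-p}\ge0$ on $K_{ij}$. In both cases
\begin{equation}\label{vij}
 v_{ij}^2=u_j^2+\frac{(u_i-\rho_{ij}u_j)_+^2}{1-\rho_{ij}^2}\,.
\end{equation}
Thus $v_{ij}$ is eventually the Euclidean norm of an affine function of $\gamma$. It follows that $v_{ij}=(\gamma-\mu_{ij})/\kappa_{ij}+\oh(1)$ for a constant $\mu_{ij}$, where
\begin{equation}\label{kappa}
 \kappa_{ij}:=\sigma_j\Big(1+\frac{(a_{ij}-\rho_{ij})_+^2}{1-\rho_{ij}^2}\Big)^{-1/2}\,.
\end{equation}
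With $\kappa:=\max_{i<j}\kappa_{ij}$ and $\mu:=\max\{\mu_{ij}:\kappa_{ij}=\kappa\}$, the distances in \eqref{Q} are\footnote{They are called $\upsilon_1(\gamma)$ and $\upsilon(\gamma)$ in \cite{ALR}. The theorem there leaves the $\oh(1)$ term unspecified. Formula \eqref{vij} is the choice made in its appendix for $\rho_{ij}<a_{ij}$; see also Remark~\ref{rem:v}. In that case the expression printed in \cite{ALR} for $\kappa_{ij}$ is the square of \eqref{kappa}.}
\[ u:=u_1\,,\qquad v:=\min_{i<j}v_{ij}=\frac{\gamma-\mu}{\kappa}+\oh(1)\,. \]
For large $\gamma$ the function $v$ is nondecreasing and Lipschitz, and $v\asymp u$.

We call a pair \emph{dominant} if $\kappa_{ij}=\kappa$. The inequality $\rho_{ij}<a_{ij}$ is the \emph{Savage condition} for the pair.

\section{Efficiency results}\label{scn:efficiency}

Throughout this section $F\in\mathrm{MDA(Gumbel)}$ has upper endpoint $x_F=\infty$. That is, there is a positive scaling function $w$ with
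\begin{equation}\label{mda}
 \Ftail(x+t/w(x))/\Ftail(x)\to\e^{-t}\quad\text{as }x\to\infty\,,\qquad t\in\RL\,.
\end{equation}
We record two facts about $F$, prove the two tail bounds, and then combine them.

\subsection{The radial distribution}

We quote the representation of Balkema and de Haan \cite{BdH}, see also \cite[Section 1.1]{Resnick}. It says that $w$ can be chosen locally absolutely continuous, with
\begin{equation}\label{vonmises}
 (1/w)'(x)\to0\quad\text{and}\quad\Ftail(x)\sim G(x):=c_0\exp\Big(-\int_{x_0}^xw(y)\dd y\Big)
\end{equation}
for some $c_0>0$ and $x_0$. By \eqref{mda} and the monotonicity of $\Ftail$, any two scaling functions are asymptotically equivalent. Hence we may work with this one.

\begin{Proposition}\label{prop:radial}
Let $s,t\in\RL$, $q>0$ and $h(x)=x^sw(x)^t\Ftail(x)^q$. As $x\to\infty$,
\[ x^sw(x)^t=\Ftail(x)^{\oh(1)}\qquad\text{and}\qquad\int_x^\infty h(y)\dd y\sim\frac{h(x)}{q\,w(x)}\,. \]
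\end{Proposition}
\begin{proof}
We may replace $\Ftail$ by $G$. By \eqref{vonmises} we have $1/w=\oh(x)$, so both $(\log x)'$ and $(\log w)'=-w\,(1/w)'$ are $\oh(w)$, whereas $(\log G)'=-w$. Integration gives the first claim. Consequently $h/w\to0$, and the same derivatives show that $(h/w)'\sim-qh$. Integration gives the second claim. \qed
\end{proof}

\subsection{Bounds for marginals and pairs}

\begin{Proposition}\label{prop:cap}
We have $\alpha\ge\Prob(A_1)\gtrsim\Ftail(u)\,(uw(u))^{-(m-1)/2}$.
\end{Proposition}
\begin{proof}
The density of $U_1$ is proportional to $(1-t^2)^{(m-3)/2}$, so $\Prob(U_1>1-s)$ is at least a constant times $s^{(m-1)/2}$ for $0<s\le1$. Now
\[ \Prob(RU_1>u)\ge\Prob\Big(R>u+\frac1{w(u)}\Big)\Prob\Big(U_1>1-\frac1{1+uw(u)}\Big)\,, \]
and the claim follows from \eqref{mda} and $uw(u)\to\infty$. \qed
\end{proof}

On $A_iA_j$ we have $R\ge|Z|>v$, so
\begin{equation}\label{crude}
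 \Prob(A_i,A_j)\le\Ftail(v)\,.
\end{equation}
This is enough for LE. For BRE we also use that a wedge is narrow near its vertex.

\begin{Proposition}\label{prop:wedge}
If every dominant pair satisfies the Savage condition, then
\[ \Prob(A_i,A_j)\lesssim\Exp\big[(R/v-1)_+^{m/2}\big]\qquad\text{for all }i<j\,. \]
\end{Proposition}
\begin{proof}
Let $p$ be the point of $K_{ij}$ nearest to the origin, and let $\theta(z)\in[0,\pi]$ be the angle between $z$ and $p$. We claim that, for a constant $c>0$ and all large $\gamma$,
\begin{equation}\label{angle}
 |z|\ge v\,(1+c\,\theta(z))\qquad\text{for }z\in K_{ij}\,.
\end{equation}
If the pair is not dominant, this is clear from $v_{ij}/v\to\kappa/\kappa_{ij}>1$. If it is dominant, then $p$ is the vertex \eqref{vertex}, and $\lambda_i/|p|$ and $\lambda_j/|p|$ have positive limits. The vector $y=z-p$ has nonnegative inner products with the fixed basis $n_i,n_j$, so $\ip{p}{y}/|p|\ge c|y|$. Therefore
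\[ |z|\ge\ip{p}{z}/|p|\ge|p|+c|y|\,. \]
Also $y$ and $z$ have the same component orthogonal to $p$, so $|y|\ge|p|\tan\theta(z)\ge|p|\,\theta(z)$. As $|p|\ge v$, this proves \eqref{angle}.

Write $|Z|=RS$ with $S^2=U_1^2+U_2^2$. Then $R$, $S$ and $\theta(Z)$ are independent, and $\theta(Z)$ is uniform on $[0,\pi]$. Moreover $\Prob(S\ge s)=(1-s^2)^{m/2-1}$ for $0\le s<1$, since $S=1$ if $m=2$ and $S^2$ is $\mathrm{Beta}(1,m/2-1)$ otherwise. By \eqref{angle}, the event $A_iA_j$ forces $S\ge v/R$ and $\theta(Z)\le(R/v-1)/c$, as well as $R>v$. Hence
\[ \Prob(A_i,A_j)\le\Exp\Big[\Big(1-\frac{v^2}{R^2}\Big)^{m/2-1}\,\frac{R/v-1}{\pi c}\,;\ R>v\Big]\,. \]
Finally, $1-v^2/R^2\le2(R/v-1)$ when $R>v$. \qed
\end{proof}

\subsection{Efficiency for type I elliptical distributions}

\begin{Theorem}\label{thm:main}
Let $\bfX$ satisfy \eqref{pair}, with $F\in\mathrm{MDA(Gumbel)}$ and $x_F=\infty$.
\begin{enumerate}
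\item[(i)] If $\limsup_{\gamma\to\infty}Q_\epsilon(\gamma)<\infty$ for every $\epsilon>0$, then $\hat\alpha_1$ has LE.
\item[(ii)] If every dominant pair satisfies the Savage condition and
\begin{equation}\label{bre}
 \limsup_{\gamma\to\infty}\ (uw(u))^{m/2-1}\,Q_0(\gamma)<\infty\,,
\end{equation}
then $\hat\alpha_1$ has BRE. For $m=2$, condition \eqref{bre} says that $Q_0$ stays bounded.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Fix $\epsilon\in(0,1)$. By Proposition~\ref{prop:radial}, the hypothesis gives $\Ftail(v)\le\Ftail(u)^{2-\epsilon+\oh(1)}$, and Proposition~\ref{prop:cap} gives $\alpha\ge\Ftail(u)^{1+\oh(1)}$. So Proposition~\ref{prop:var} and \eqref{crude} yield
\[ \Var\hat\alpha_1\lesssim\Ftail(v)\le\alpha^{2-\epsilon+\oh(1)}\,. \]
As $\epsilon$ is arbitrarily small, this is LE.

(ii) Since $v$ is nondecreasing and Lipschitz and $u$ is affine in $\gamma$, a change of variables shows that, for nonnegative measurable $f$ and $h$,
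\begin{equation}\label{integrate}
 f(v)\lesssim h(u)\quad\Longrightarrow\quad\int_v^\infty f(x)\dd x\lesssim\int_u^\infty h(x)\dd x\,.
\end{equation}
Put $g(x):=\Ftail(x)^2(xw(x))^{1-m/2}$, so that \eqref{bre} reads $w(v)\Ftail(v)\lesssim w(u)g(u)$. Applying \eqref{integrate}, and Proposition~\ref{prop:radial} to both integrals, we get $\Ftail(v)\lesssim g(u)$.

Now let $I_0:=\Ftail$ and $I_k(x):=\Exp[(R-x)_+^k]=k\int_x^\infty I_{k-1}(y)\dd y$. Each further use of \eqref{integrate} raises the index on the left by one and, by Proposition~\ref{prop:radial}, divides the right side by $w(u)$. Thus
\[ I_k(v)\lesssim g(u)\,w(u)^{-k}\,,\qquad k=0,\dots,m\,. \]
By Propositions~\ref{prop:var} and~\ref{prop:wedge}, the Cauchy--Schwarz inequality and $v\asymp u$,
\[ \Var\hat\alpha_1\lesssim\frac{\sqrt{I_0(v)I_m(v)}}{v^{m/2}}\lesssim\frac{g(u)}{(uw(u))^{m/2}}=\frac{\Ftail(u)^2}{(uw(u))^{m-1}}\,. \]
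The right side is $\Oh(\alpha^2)$ by Proposition~\ref{prop:cap}. \qed
\end{proof}

\begin{Remark}\label{rem:v}
The proof works for any $v\asymp\gamma$ which is eventually nondecreasing, Lipschitz and at most $\min_{i<j}v_{ij}$. Each $v_{ij}$ is eventually convex, and so lies above its asymptote. The theorem therefore also holds for $v=(\gamma-\mu)/\kappa$, with no $\oh(1)$ term. \hfill$\Diamond$
\end{Remark}

The sufficient conditions which \cite{ALR} derives for Kotz type III and normal vectors follow in every dimension.

\begin{Example}[Kotz type III and normal distributions]
Let $\Ftail(x)\sim Kx^N\e^{-rx^\delta}$ with $K,r,\delta>0$, so $w(x)=r\delta x^{\delta-1}$. Normal vectors have $\delta=2$. Here
\[ v^\delta-2u^\delta=\Big(\frac1{\kappa^\delta}-\frac2{\sigma_1^\delta}\Big)\gamma^\delta+\delta\Big(\frac{2\mu_1}{\sigma_1^\delta}-\frac{\mu}{\kappa^\delta}+\oh(1)\Big)\gamma^{\delta-1}\,, \]
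so part (i) gives LE when $\sigma_1^\delta\ge2\kappa^\delta$. Suppose that this inequality is strict, or that it is an equality with $\delta>1$ and $\mu_1>\mu$. Then $\Ftail(v)/\Ftail(u)^2$ decays faster than any power of $\gamma$. In these cases \eqref{crude} and Proposition~\ref{prop:cap} already give BRE, with no Savage condition.
\end{Example}

\section{Discussion}\label{scn:discussion}

We now return to the wording of \cite[Theorem 2]{ALR}. We prove it as printed, and then show why its second claim has to be corrected as in Theorem~\ref{thm:main}.

\subsection{The original side condition}

The theorem in \cite{ALR} assumes $\kappa>\sigma_1$. With the constants \eqref{kappa} this is impossible, since $\kappa_{ij}\le\sigma_j$. The next statement covers the printed constants too, as it allows arbitrary ones.

\begin{Corollary}\label{cor:printed}
Let $\bfX\sim\EllDist(\bfmu,\bfSigma,F)$ with $F\in\mathrm{MDA(Gumbel)}$. Form $Q_\epsilon$ with any function $v=(\gamma-\mu)/\kappa+\oh(1)$, where $\kappa>\sigma_1$ and $\mu\in\RL$. Then $\hat\alpha_1$ has LE if $Q_\epsilon$ stays bounded for every $\epsilon>0$, and BRE if $Q_0$ stays bounded.
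\end{Corollary}
\begin{proof}
If $x_F<\infty$, the variance eventually vanishes (see the Appendix). If $x_F=\infty$, then $v\to\infty$ and eventually $v<u$. Proposition~\ref{prop:radial} gives $Q_\epsilon\ge\Ftail(u)^{-1+\epsilon+\oh(1)}\to\infty$ for $0\le\epsilon<1$, so neither hypothesis can hold. \qed
\end{proof}

\subsection{The conditions for bounded relative error}

One might repair the side condition by reversing it to $\kappa<\sigma_1$. A footnote in \cite{ALR} suggests another reading, namely that at least one pair satisfies the Savage condition. Theorem~\ref{thm:main}(i) proves the LE claim under either reading, and for $d=2$ part (ii) is exactly the BRE claim under the second. In general, neither reading suffices for BRE: both examples below satisfy both.

\begin{Example}[The Savage condition]
Let $\bfX=(N_1+N_2,N_1,N_3)$ with independent standard normal $N_i$. Take $m=2$, so $\Ftail(x)=\e^{-x^2/2}$ and $w(x)=x$. The pairs $(1,3)$ and $(2,3)$ satisfy the Savage condition, but the dominant pair is $(1,2)$, for which $\rho_{12}=a_{12}$. We have $u=\gamma/\sqrt2$, $v=\gamma$ and $Q_0=\sqrt2$. However,
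\[ \Prob(A_1,A_2)\ge\tfrac12\Prob(N_1>\gamma)\asymp\gamma^{-1}\e^{-\gamma^2/2}\,,\qquad\alpha^2\asymp\gamma^{-2}\e^{-\gamma^2/2}\,. \]
By Proposition~\ref{prop:var}, BRE fails.
\end{Example}

\begin{Example}[The dimension factor]
Let $m=d\ge3$ and $0\le N<d-2$, and let $\bfX$ have density proportional to $|x|^{N+2-d}\e^{-|x|^2}$ on $\RL^d$. Take $\bfSigma$ to be the identity, so that every pair satisfies the Savage condition. Then $\Ftail(x)\sim Kx^N\e^{-x^2}$, $w(x)=2x$, $u=\gamma$ and $v=\sqrt2\,\gamma$. Hence $Q_0\asymp\gamma^{-N}$, and even $(uw(u))^{N/2}Q_0$ stays bounded.

On $\{x_1>\gamma\}$ we have $|x|^{N+2-d}\le\gamma^{N+2-d}$, so $\alpha\lesssim\gamma^{N+1-d}\e^{-\gamma^2}$. Integrating the density over $[\gamma,\gamma+1/\gamma]^2\times[0,1]^{d-2}$ gives $\Prob(A_1,A_2)\gtrsim\gamma^{N-d}\e^{-2\gamma^2}$. By Proposition~\ref{prop:var},
\[ \Var\hat\alpha_1/\alpha^2\gtrsim\gamma^{d-2-N}\to\infty\,. \]
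So the exponent $m/2-1$ in \eqref{bre} cannot be replaced by any smaller number.
\end{Example}

\section{Conclusion}

The efficiency of $\hat\alpha_1$ for type I elliptical vectors can be established without exact tail asymptotics. Logarithmic efficiency needs only one spherical cap and the fact that two exceedances force $R>v$. Bounded relative error needs, in addition, the angle bound \eqref{angle} and the integration rule \eqref{integrate}.

\subsection{Future work}

We have not treated the higher-order estimators $\hat\alpha_n$ of \cite{ALR}. Their variances involve intersections of $n+1$ half-spaces, and it would be natural to look for a version of \eqref{angle} for such cones.

\appendix

\section{Bounded radial distributions}

Suppose that $x_F<\infty$. The rare-event limit is then $\gamma\uparrow\gamma^*:=\max_i(\mu_i+\sigma_ix_F)$, the upper endpoint of $M$. This is how we read the limit $\gamma\to x_F$ in \cite{ALR}; the two agree when $\bfmu=\bm0$ and $\sigma_1=1$.

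\begin{Proposition}
If $x_F<\infty$, then $\Var\hat\alpha_1=0$ for all $\gamma$ close enough to $\gamma^*$. In particular, $\hat\alpha_1$ has LE and BRE.
\end{Proposition}
\begin{proof}
As $\gamma\uparrow\gamma^*$, the compact sets $K_{ij}\cap\{|z|\le x_F\}$ decrease. A point $z$ common to all of them would satisfy $\ip{n_i}{z}\ge x_F$ and $\ip{n_j}{z}\ge x_F$. This forces $z=x_Fn_i=x_Fn_j$, contradicting $\rho_{ij}<1$. The sets are therefore eventually empty, so every $\Prob(A_i,A_j)$ vanishes, and Proposition~\ref{prop:var} applies. \qed
\end{proof}

\end{document}
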